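\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathcal K}
\newcommand{\Q}{\mathcal Q}
\newcommand{\X}{\mathcal X_0}
\newcommand{\Y}{\mathcal Y_0}
\newcommand{\Lie}{\mathcal L}
\newcommand{\Ch}{\mathsf T_k}

\title{\LARGE\bf On the Peak Estimation of Polynomial Systems in Any Dimension:\\ Convergence and Optimal Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We prove that the compactified moment-sum-of-squares hierarchy for finite horizon peak estimation converges for every polynomial system, in every dimension. No bound on the state or on the mass of the occupation measure is required, and finite time blow up is allowed. Convergence was previously known for scalar systems, without a rate. At degree $k$ the error is $O(k^{-2}\log^4k)$. It is $O(k^{-2}\log^2k)$ when products of the initial constraints are included, and $O(k^{-2})$ for a scalar system starting in an interval. Each of the three orders is attained.
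\end{abstract}

\section{Introduction}

How large can the state of a nonlinear system become within a given time? This question has two dual convex formulations, one in terms of auxiliary functions \cite{FG} and one in terms of occupation measures \cite{MHS,LHPT}. For polynomial data, both are approximated by the moment-sum-of-squares (moment-SOS) hierarchy. The hierarchy converges when the state is confined to a known compact set, and under that assumption rates are available for related optimal control problems \cite{KHJ,STL}.

In peak estimation, however, a bound on the state is the very thing one is looking for. Homogenization removes the need for such a bound in polynomial optimization \cite{HNY} and in the search for barrier certificates \cite{Wu}. Sehnalov\'a and Korda \cite{SK} combined it with discounting and bisection to treat peaks over an infinite horizon. The compactified dynamics become polynomial only after a change of time, which can give the occupation measure infinite mass. The standard convergence theorem \cite{Tacchi} then does not apply. For scalar systems on a finite horizon, Sehnalov\'a \cite{Seh} proved a uniform mass bound, added it as a constraint, and deduced that the hierarchy converges. That argument is specific to dimension one and gives no rate.

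Here we show that no mass bound is needed. We work on the dual side, with auxiliary functions that agree with a decreasing function of time to high order at infinity. Their derivative along the compactified flow may vanish at infinity, but it does so through an explicit factor, and the remaining factor is strictly positive. This is enough for an exact SOS certificate, whatever the dynamics at infinity may be.

\subsection{Contribution}
Theorem~\ref{thm:conv} extends the convergence theorem and the absence of a relaxation gap in \cite{Seh} to all dimensions and all compact basic semialgebraic initial sets. Theorem~\ref{thm:rate} bounds the error at degree $k$ by $O(k^{-2}\log^4k)$ in general, by $O(k^{-2}\log^2k)$ when products of the initial constraints are used, and by $O(k^{-2})$ in the setting of \cite{Seh}. Theorem~\ref{thm:lower} shows that none of these orders can be improved.

The first two orders are the worst-case rates of static polynomial optimization on compact sets, as announced with Lean certificates in \cite{BGH}. Thus the dynamics and the unbounded state space cost nothing in the worst-case order. We use \cite{BGH} only for the two logarithmic lower bounds.

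Several of our tools come from earlier work. Adding a multiple of $T-t$ to gain strictness is standard, see \cite{FG,KHJ}. Chebyshev polynomials appear in degree bounds in \cite{Stengle,HS}. Zhao and Gan \cite{ZG} treat the static problem by analytic sums of squares and by converting Krivine--Stengle certificates into Putinar certificates. Lemmas~\ref{lem:analytic} and~\ref{lem:static} are static statements in that spirit, proved here in the form we need. The new steps are the barrier of Lemma~\ref{lem:barrier}, the passage from local to global certificates in Proposition~\ref{prop:global}, and the first integrals used in Theorem~\ref{thm:rate}.

\subsection{Outline}
Sections~\ref{sec:problem} and~\ref{sec:compact} state the problem and its relaxations. Convergence is proved in Section~\ref{sec:barrier} and quantified in Section~\ref{sec:rate}. Section~\ref{sec:examples} gives examples attaining the rates.

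\subsection{Notation}
The quadratic module generated by $g_1,\dots,g_r$ consists of the polynomials $\sigma_0+\sum_j\sigma_jg_j$ with SOS multipliers $\sigma_j$. A subscript $k$ restricts every term to degree at most $k$. The module is Archimedean if it contains a ball constraint. It then contains every polynomial that is positive on $\{g_1\ge0,\dots,g_r\ge0\}$, by Putinar's theorem \cite{Putinar}. We write $\|P\|_1$ for the sum of the absolute values of the coefficients of a polynomial or power series $P$, and $\Ch$ for the Chebyshev polynomial of degree $k$. Constants in $O(\cdot)$ depend on the problem but never on $k$.

\section{Problem statement}
\label{sec:problem}

Let $n,d\ge1$, let $f\in\R[x]^n$ have degree at most $d$, and consider
\begin{equation}\label{eq:ode}
\dot x=f(x),\qquad x\in\R^n .
\end{equation}
The maximal solution starting at $y$ is denoted by $x(t;y)$ and its forward existence time by $t_{\max}(y)$. Fix a horizon $T>0$, a nonempty compact set $\X\subset\R^n$ and an even integer $q\ge2$, and put $|x|_q^q=\sum_ix_i^q$. The peak and its bounded version are
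\begin{equation}\label{eq:peak}
\bar p^*=\sup|x(\tau;y)|_q,\qquad
p^*=\sup\frac{|x(\tau;y)|_q^q}{1+|x(\tau;y)|_q^q},
\end{equation}
where $y\in\X$, $0\le\tau\le T$ and $\tau<t_{\max}(y)$. Each value determines the other.

We say that \emph{escape occurs} if $t_{\max}(y)\le T$ for some $y\in\X$. In that case $\bar p^*=\infty$ and $p^*=1$. Otherwise the compact set $[0,T]\times\X$ lies in the open domain of the flow, on which $x(t;y)$ is real analytic, and $p^*<1$. Solutions starting outside $\X$ may still blow up arbitrarily fast.

\section{Compactification and weighted occupation measures}
\label{sec:compact}

Following \cite{SK,Seh}, let
\[
(z,w)=\kappa(x):=\frac{(x,1)}{(1+|x|_q^q)^{1/q}},
\]
so that $x=z/w$. Define
\begin{gather*}
h=\textstyle\sum_iz_i^q,\qquad s=1-h-w^q,\\
\K=[0,T]\times\{s=0,\ w\ge0\},\qquad \Y=\kappa(\X).
\end{gather*}
The bounded objective in \eqref{eq:peak} is $h\circ\kappa$.

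Let $\Q\subset\R[t,z,w]$ be the quadratic module generated by $t(T-t)$, $w$, $\pm s$ and a ball constraint that is positive on $\K$. We assume that $\Y$ is described by inequalities $g_1\ge0,\dots,g_r\ge0$ that include $\pm s\ge0$ and generate an Archimedean module $\Q^0\subset\R[z,w]$. For a basic semialgebraic $\X$, such a description is obtained by adding a ball constraint to those of $\X$, homogenizing, and appending $w$, $\pm s$ and a ball constraint in $(z,w)$.

Fix an integer $\rho\ge0$ and a polynomial vector field $F=(F_z,F_w)$ such that
\begin{equation}\label{eq:F}
F(\kappa(x))=w^\rho\,D\kappa(x)f(x).
\end{equation}
With $\widetilde f=w^df(z/w)$, one can always take $\rho=d-1$ and
\[
F_z=\widetilde f-z\sum_iz_i^{q-1}\widetilde f_i,\qquad
F_w=-w\sum_iz_i^{q-1}\widetilde f_i .
\]
For $n=1$, the choice $\rho=\max\{d-2,0\}$ of \cite{Seh} is also allowed. The operator $\Lie\phi=w^\rho\partial_t\phi+F\cdot\nabla_{z,w}\phi$ satisfies
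\begin{equation}\label{eq:chain}
(\Lie\phi)(t,\kappa(x))
=w^\rho(\partial_t+f\cdot\nabla_x)\bigl[\phi(t,\kappa(x))\bigr].
\end{equation}

Let $p_{\rm c}^*$ be the supremum of $\int h\,d\eta_T$ over probability measures $\eta_0$ on $\Y$ and finite nonnegative measures $\nu,\eta_T$ on $\K$ such that
\begin{equation}\label{eq:liouville}
\int\Lie\phi\,d\nu=\int\phi\,d\eta_T-\int\phi(0,\cdot)\,d\eta_0
\end{equation}
for all polynomials $\phi$. Every trajectory in \eqref{eq:peak} gives a feasible triple: $\eta_0$ and $\eta_T$ are the Dirac measures at its ends, and $\nu$ is the image of $w^{-\rho}dt$.

\begin{definition}
The \emph{relaxation of degree $k$} replaces the three measures by linear functionals $L_0,L_T,L_\nu$ that are nonnegative on $\Q^0_k,\Q_k,\Q_{k'}$, respectively. Here $k'-k\ge0$ is a constant such that $\deg\Lie\phi\le k'$ whenever $\deg\phi\le k$. The constraints are $L_0(1)=1$ and \eqref{eq:liouville} for $\deg\phi\le k$. The supremum of $L_T(h)$ is denoted by $p_k$.
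\end{definition}

Since $L_T(1)=1$ and $1-h=w^q+s$, for $k\ge q$ we have
\begin{equation}\label{eq:order}
p^*\le p_{\rm c}^*\le p_{k+1}\le p_k\le1 .
\end{equation}
If a polynomial $v$ of degree at most $k$ and a number $\gamma$ satisfy
\begin{equation}\label{eq:dual}
v-h\in\Q_k,\quad-\Lie v\in\Q_k,\quad\gamma-v(0,\cdot)\in\Q^0_k,
\end{equation}
then $p_k\le\gamma$, because $L_T(h)\le L_T(v)=L_0(v(0,\cdot))+L_\nu(\Lie v)\le\gamma$.

The hierarchy of \cite{Seh} has the additional constraint $L_\nu(1)\le C$, where $C$ bounds the weighted mass of all trajectories. All our results hold with or without such a constraint. Without it, and for $\rho=d-1\ge1$, the feasible masses are always unbounded. Indeed, the flow of $F$ on $\{s=w=0\}$ has an invariant probability measure, and any positive multiple of it, placed at $t=0$, can be added to $\nu$.

\section{Polynomial barriers and no relaxation gap}
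\label{sec:barrier}

Fix an even integer $\beta>\rho$ and define $\Lie'\psi=(\beta+1)F_w\psi+w\Lie\psi$, so that
\begin{equation}\label{eq:factor}
\Lie(w^{\beta+1}\psi)=w^\beta\Lie'\psi .
\end{equation}
The first lemma certifies polynomials that vanish at infinity.

\begin{lemma}\label{lem:infinity}
Let $P=c+wP_1$, where $c>0$ is a constant and $P_1$ is a polynomial. If $P>0$ on $\K$, then $w^\rho P\in\Q$.
\end{lemma}

\begin{proof}
For even $\rho$ this follows from Putinar's theorem. For odd $\rho$ it suffices to show that $wP\in\Q$. Choose $\delta>0$ with $P-\delta w>0$ on $\K$. The continuous function
\[
a=\frac{P_1-\delta}{\sqrt{P-\delta w}+\sqrt c}
\]
satisfies $P_1-2\sqrt c\,a-wa^2=\delta$ on $\K$. Replace $a$ by a polynomial so close to it that $R:=P_1-2\sqrt c\,a-wa^2$ remains positive on $\K$. Then $R\in\Q$, and $wP=w(\sqrt c+wa)^2+w^2R\in\Q$.
\end{proof}

When no escape occurs, the reachable tube
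\[
\mathcal R=\{(t,\kappa(x(t;y))):0\le t\le T,\ y\in\X\}
\]
is a compact subset of $\K\cap\{w>0\}$.

\begin{lemma}\label{lem:barrier}
Suppose that no escape occurs, and let $O\subset\R^{n+2}$ be an open set containing $\mathcal R$. There are a polynomial $b$ and $c\in(0,\frac12]$ such that
\begin{gather*}
b>-\tfrac12\text{ on }\K,\quad b<\tfrac12\text{ on }\mathcal R,\quad
b>1\text{ on }\K\setminus O,\\
-\Lie b-cw^\beta\in\Q .
\end{gather*}
\end{lemma}

\begin{proof}
Choose a compact neighborhood $\mathcal X_1$ of $\X$ whose solutions exist on an open interval $I\supset[0,T]$ and whose tube over $[0,T]$ lies in $O$. Let $\chi:\R^n\to[0,1]$ be smooth, equal to one on $\X$, and supported in the interior of $\mathcal X_1$. Set $u(t,x(t;y))=\chi(y)$ for $y\in\mathcal X_1$, and $u=0$ elsewhere on $I\times\R^n$. Then $u$ is smooth and $(\partial_t+f\cdot\nabla_x)u=0$. Moreover, $u$ vanishes for large $|x|$, locally uniformly in $t$.

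Hence $\psi_0=w^{-\beta-1}u(t,z/w)$, extended by zero to $w\le0$, is smooth near $\K$. By \eqref{eq:chain} and \eqref{eq:factor}, $\Lie'\psi_0=0$ on $\K$. Approximation in the $C^1$ norm gives a polynomial $\psi$ with $|\psi-\psi_0|<1/8$ and $|\Lie'\psi|<1/(16T)$ on $\K$. Put
\[
b=2-\frac t{4T}-2w^{\beta+1}\psi,\qquad
c=\min\Bigl\{\frac12,\frac1{8T}\Bigr\}.
\]
On $\K$, the polynomial $b$ differs from $2-t/(4T)-2u$ by less than $1/4$, which gives the three inequalities. Finally,
\[
-\Lie b-cw^\beta
=w^\rho\Bigl(\frac1{4T}+w^{\beta-\rho}(2\Lie'\psi-c)\Bigr).
\]
The bracket is positive on $\K$, so Lemma~\ref{lem:infinity} applies.
\end{proof}

\begin{theorem}\label{thm:conv}
For every system \eqref{eq:ode}, we have $p_{\rm c}^*=p^*$ and $p_k\downarrow p^*$. In particular, the peak is finite if and only if $p_k<1$ for some $k\ge q$.
\end{theorem}

\begin{proof}
If escape occurs, all the values in \eqref{eq:order} equal one. Otherwise let $\varepsilon>0$, apply Lemma~\ref{lem:barrier} with $O=\{h<p^*+\varepsilon\}$, and put $v=p^*+2\varepsilon+b^{2m+1}$, where $4^{-m}<\varepsilon$. Then
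\[
-\Lie v=(2m+1)b^{2m}(-\Lie b)\in\Q .
\]
We have $v>p^*+\varepsilon>h$ on $\K\cap O$ and $v>1\ge h$ on $\K\setminus O$. Also $v(0,\cdot)<p^*+3\varepsilon$ on $\Y$. By Putinar's theorem, \eqref{eq:dual} holds with $\gamma=p^*+3\varepsilon$ for some $k$. The claims follow from \eqref{eq:order}.
\end{proof}

\section{Convergence rates of the moment-SOS hierarchy}
\label{sec:rate}

If escape occurs, then $p_k=p^*$ for all $k\ge q$. In the constructions of this section we therefore assume that it does not, and that $k$ is large. We build analytic certificates near $\mathcal R$, make them polynomial, and extend them to $\K$ with a power of the barrier.

\subsection{Analytic certificates}

All holomorphic functions below are real, meaning that $a(\bar\zeta)=\overline{a(\zeta)}$. Neighborhoods do not depend on $k$ and may be shrunk finitely many times.

\begin{definition}
A sequence of functions indexed by $k$ is \emph{tame} near a nonempty compact set $S\subset\R^N$ if they are holomorphic and bounded by $2^{O(k)}$ on a complex neighborhood $U$ of $S$. Given a finite list of generators, we write $\phi_k\succeq0$ near $S$ if
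\[
\phi_k=\textstyle\sum_lg_la_l^2\quad\text{on }U,
\]
where there are $2^{O(k)}$ terms, each $g_l$ is $1$ or a generator, and the $a_l$ are tame uniformly in $l$. If all $g_l$ equal $1$, we write $\phi_k\in\Sigma$.
\end{definition}

The relation $\succeq0$ is preserved by addition and by multiplication by elements of $\Sigma$. We use three further rules.

\emph{(R1)} If $|\phi|\le c$ on $U$ for a constant $c\le2^{O(k)}$, then $c\pm\phi\in\Sigma$, because $c\pm\phi$ has a holomorphic square root. Likewise, a fixed analytic function that is positive on $S$ lies in $\Sigma$.

\emph{(R2)} Let $|\phi|\le1$ on $U$, and let $P$ be a univariate polynomial of degree $O(k)$ with $\|P\|_1\le2^{O(k)}$. If $P\ge0$ on $[-1,1]$, then $P(\phi)\in\Sigma$. If $P\ge0$ on $[0,1]$, then $P(\phi)\in\Sigma+\Sigma\phi$. This follows from the Markov--Luk\'acs theorem and (R1). The squares in that theorem have degree $O(k)$ and are bounded by $2^{O(k)}$ on a fixed subinterval, so their coefficients are $2^{O(k)}$.

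\emph{(R3)} Suppose that $S\subset\{s=0\}$ and that $\pm s$ are generators. If a tame $\phi$ vanishes at the real points of $\{s=0\}$, then $\phi\succeq0$. Indeed, $s$ is a local coordinate near every point of $S$, so $\phi=as$, and $a$ is tame by Cauchy's estimates. Now $4as=(1+a)^2s+(1-a)^2(-s)$.

We also need a fact about polynomials. If a quadratic module $\Q'$ contains $1-\pi_i^2$ for fixed polynomials $\pi_1,\dots,\pi_M$, then every polynomial $R$ satisfies
\begin{equation}\label{eq:l1}
\|R\|_1+R(\pi_1,\dots,\pi_M)\in\Q'_{O(\deg R)} .
\end{equation}
To see this, apply the identities $1-a^2b^2=(1-a^2)+a^2(1-b^2)$ and $2(1\pm a)=(1\pm a)^2+(1-a^2)$ to the monomials in $\pi$.

\begin{lemma}\label{lem:analytic}
(i) If $a_k$ is tame near $S$, there are polynomials of degree $O(k)$ within $4^{-k}$ of $a_k$ on a complex neighborhood of $S$.

(ii) Suppose that the generators describe $S$ and generate an Archimedean module $\Q'$. If polynomials $P_k$ of degree $O(k)$ satisfy $P_k\succeq0$ near $S$, then $P_k+2^{-k}\in\Q'_{O(k)}$, with multipliers $\sigma$ such that $\|\sigma\|_1\le2^{O(k)}$.
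\end{lemma}

\begin{proof}
Denote the variables by $Y$. For each $\zeta\in\mathbb C^N\setminus S$ there is a real polynomial $\pi$ with $|\pi|<1$ on $S$ and $|\pi(\zeta)|>4$. For real $\zeta$ this follows from the Weierstrass theorem. If $\zeta_i\notin\R$, take a Taylor polynomial of $\frac12\cos(\omega Y_i)$ with $\omega$ large. Let $\pi_i=Y_i/\lambda$ for $i\le N$, with $\lambda$ large. By compactness we can add $\pi_{N+1},\dots,\pi_M$ so that all $|\pi_i|<1$ on $S$ and
\[
\Omega:=\pi^{-1}(D_4)\subset U,
\]
where $\pi=(\pi_1,\dots,\pi_M)$ and $D_R\subset\mathbb C^M$ is the open polydisc of radius $R$.

Identify $Y$ with $\lambda(u_1,\dots,u_N)$. Then $\pi$ maps $\Omega$ biholomorphically onto the closed submanifold $V\subset D_4$ defined by $E_i:=u_i-\pi_i(Y)=0$ for $i>N$. The $E_i$ have independent differentials. Cartan's Theorem~B \cite{GR} and the open mapping theorem for Fr\'echet spaces give a constant $C_0$ with two properties:
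\begin{itemize}
\item every bounded holomorphic $a$ on $\Omega$ equals $\widehat a\circ\pi$, where $\widehat a$ is holomorphic on $D_4$ and $\sup_{D_3}|\widehat a|\le C_0\sup_\Omega|a|$;
\item every bounded holomorphic $H$ on $D_3$ that vanishes on $V\cap D_3$ equals $\sum_iE_iB_i$, where the $B_i$ are holomorphic on $D_3$ and $\sup_{D_2}|B_i|\le C_0\sup_{D_3}|H|$.
\end{itemize}
Averaging with the conjugate function makes $\widehat a$ and $B_i$ real.

By Cauchy's estimates, the Taylor series of a function bounded by one on $D_2$ has $\|\cdot\|_1\le2^M$, and its terms of degree above $m$ have norm $O((2/3)^m)$. Truncating $\widehat a_k$ at a large multiple of $k$ proves (i) on $\pi^{-1}(D_1)$.

For (ii), write $P_k=\sum_lg_la_l^2$. The polynomial $P_k$ has degree $O(k)$ and is bounded by $2^{O(k)}$ on the open set $\Omega$, so $\|P_k\|_1\le2^{O(k)}$. The two properties give
\[
P_k=\textstyle\sum_lg_l\widehat a_l^{\,2}+\sum_iE_iB_i,
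\]
with $\widehat a_l$ and $B_i$ bounded by $2^{O(k)}$ on $D_2$. Truncate these functions at degree $m$. As $\|\cdot\|_1$ is submultiplicative, the identity acquires a polynomial remainder $R$ with $\|R\|_1\le2^{O(k)}(2/3)^m$. This is at most $2^{-k}$ for some $m=O(k)$. Substituting $u=\pi(Y)$ annihilates the $E_i$. Since $1-\pi_i^2\in\Q'$ by Putinar's theorem, \eqref{eq:l1} absorbs the remainder. All the multipliers produced have norm $2^{O(k)}$.
\end{proof}

\subsection{From first integrals to global certificates}

A function of the initial state is constant along trajectories, but it is defined only near $\mathcal R$. The next result shows that this suffices, at the cost of a constant factor in the degree.

\begin{proposition}\label{prop:global}
Let $G_k$ be tame near $\X$ and let $\gamma_k\in\R$. Suppose that
\begin{align}
G_k(y)-h(\kappa(x(t;y)))&\succeq0&&\text{near }[0,T]\times\X,\label{eq:Ga}\\
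\gamma_k-G_k(z/w)&\succeq0&&\text{near }\Y,\label{eq:Gb}
\end{align}
with the generator $t(T-t)$ in \eqref{eq:Ga} and the generators of $\Q^0$ in \eqref{eq:Gb}. Then $p_{jk}\le\gamma_k+O(2^{-k})$ for some fixed integer $j$.
\end{proposition}

\begin{proof}
\emph{Local certificates.}
The function $u_k(t,z,w)=G_k(x(-t;z/w))$ is tame near $\mathcal R$. By \eqref{eq:chain}, $\Lie u_k$ vanishes at the real points of $\{s=0\}$, and so does $\Lie'(w^{-\beta-1}u_k)$ by \eqref{eq:factor}. By \eqref{eq:Ga} and (R3), $u_k-h\succeq0$ near $\mathcal R$ with the generators of $\Q$.

Let $\psi_k$ approximate $w^{-\beta-1}u_k$ as in Lemma~\ref{lem:analytic}(i), and put $v_k=w^{\beta+1}\psi_k$. Cauchy's estimates, (R1) and (R3) give
\[
v_k-h+2^{-k}\succeq0,\qquad 2^{-k}-\Lie'\psi_k\succeq0
\]
on a complex neighborhood $U$ of $\mathcal R$. Similarly, \eqref{eq:Gb} gives $\gamma_k+2^{-k}-v_k(0,\cdot)\succeq0$ near $\Y$.

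Take $b$ and $c$ from Lemma~\ref{lem:barrier} with $O=U\cap\R^{n+2}$. They do not depend on $k$. The module $\Q'$ generated by $\Q$ and $1-b$ describes the set $\K\cap\{b\le1\}$, which lies in $U$. With $\delta=2^{1-k}$, Lemma~\ref{lem:analytic}(ii) yields
\begin{gather}
v_k-h+\delta\in\Q'_{O(k)},\qquad
\delta-\Lie'\psi_k\in\Q'_{O(k)},\label{eq:local}\\
\gamma_k+\delta-v_k(0,\cdot)\in\Q^0_{O(k)}.\label{eq:init}
\end{gather}

\emph{Removal of the constraint $b\le1$.}
Let $P$ be either polynomial in \eqref{eq:local}, and let $\sigma$ be the multiplier of $1-b$ in its certificate. Apply \eqref{eq:l1} to suitably scaled coordinates. This gives a constant $A=2^{O(k)}$, the same in both cases, such that $A-\sigma\in\Q_{O(k)}$. Put $A'=A/c\ge2A$, and choose a positive integer $m=O(k)$ with $A'4^{-m}\le\delta$. The polynomial $1-\xi+\xi^{2m}$ is nonnegative on $\R$, hence SOS. Therefore
\begin{multline}\label{eq:patch}
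P+Ab^{2m}=\bigl(P-\sigma(1-b)\bigr)+\sigma(1-b+b^{2m})\\
+(A-\sigma)b^{2m}\in\Q_{O(k)} .
\end{multline}

\emph{The global auxiliary function.}
Define
\[
v=v_k+\delta+2\delta(T-t)+A'(b^{2m+1}+4^{-m}).
\]
We verify \eqref{eq:dual} in degree $O(k)$. First,
\begin{align*}
v-h={}&(v_k-h+\delta+Ab^{2m})+2\delta(T-t)\\
&+(A'b^{2m+1}-Ab^{2m}+A'4^{-m}).
\end{align*}
The first term is covered by \eqref{eq:patch}, and the second by $T(T-t)=(T-t)^2+t(T-t)$. The third is a polynomial in $b$ that is nonnegative on $[-\frac12,\infty)$. It thus equals $\sigma_0(b)+\sigma_1(b)(b+\frac12)$ with SOS $\sigma_0,\sigma_1$ of degree $O(k)$, and $b+\frac12\in\Q$.

Second, by \eqref{eq:factor},
\begin{align*}
-\Lie v={}&w^\beta(\delta-\Lie'\psi_k+Ab^{2m})
+\delta w^\rho(2-w^{\beta-\rho})\\
&+(2m+1)A'b^{2m}(-\Lie b-cw^\beta)\\
&+2mAb^{2m}w^\beta .
\end{align*}
Recall that $\beta$ is even. The first three terms lie in $\Q_{O(k)}$ by \eqref{eq:patch}, Lemma~\ref{lem:infinity} and Lemma~\ref{lem:barrier}, respectively, and the last is a square.

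Third, $4^{-m}-\xi^{2m+1}\ge0$ for $\xi\le\frac12$, and $\frac12-b(0,\cdot)\in\Q^0$. Hence $4^{-m}-b(0,\cdot)^{2m+1}\in\Q^0_{O(k)}$. Together with \eqref{eq:init}, this gives $\gamma_k+(4+2T)\delta-v(0,\cdot)\in\Q^0_{O(k)}$.
\end{proof}

\subsection{Construction of the first integrals}

Define
\[
\varphi(t,y)=\tfrac12\bigl(p^*-h(\kappa(x(t;y)))\bigr).
\]
We have $0\le\varphi\le\frac12$ on $[0,T]\times\X$, so $|\varphi|\le1$ on a complex neighborhood of this set.

We use the analytic Positivstellensatz. It states that if $\varphi$ is analytic near a compact basic semialgebraic set and nonnegative on it, then near that set
\begin{equation}\label{eq:stengle}
S_1\varphi=\varphi^{2\mu}+S_0 .
\end{equation}
Here $\mu\ge1$ is an integer, and $S_0,S_1$ are finite sums of squares of analytic functions multiplied by products of the defining polynomials. This is the abstract Positivstellensatz \cite[Sec.~4.4]{BCR} combined with the Artin--Lang property of germs at compact sets \cite[Sec.~VIII.8]{ABR}. Apply it to $\varphi(t,z/w)$ on $[0,T]\times\Y$, and put
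\[
a_k(\xi)=\xi^\mu\,\Ch(1-2\xi),\qquad A_k=a_k(\varphi).
\]

\begin{lemma}\label{lem:static}
There are constants $\Lambda_k\ge1$ with $\log\Lambda_k=O(\log^2k)$ such that
\[
\Lambda_k-A_k(\tau,z/w)^2\succeq0\quad\text{near }\Y,
\]
with the generators of $\Q^0$ and uniformly in $\tau\in[0,T]$. If $\Q^0$ is closed under multiplication, one can take $\Lambda_k=O(1)$.
\end{lemma}

\begin{proof}
Fix $t=\tau$. Then $t(T-t)$ is a nonnegative constant, so
\[
S_i=\sum_{I\subset\{1,\dots,r\}}\sigma_{i,I}\prod_{j\in I}g_j,
\]
where the $\sigma_{i,I}\in\Sigma$ are bounded uniformly in $\tau$. Let $\omega=\Ch(1-2\varphi)^2$. By (R2), $1-\varphi\omega\in\Sigma$, and \eqref{eq:stengle} gives
\begin{equation}\label{eq:key}
\omega S_0+(1-\varphi\omega)S_1=S_1-A_k^2 .
\end{equation}
If $\Q^0$ is closed under multiplication, then $S_0,S_1\succeq0$, and the claim follows from \eqref{eq:key} and (R1).

\emph{Products of generators.}
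In the general case, scale the generators so that $|g_j|\le1$ on $U$. We use a rough version of Newman's rational approximation \cite{Newman}. For an integer $\ell=O(\log k)$ chosen below, put $\eta=4^{-\ell}$ and
\[
P(\xi)=\prod_{i=1}^\ell(\xi+4^{-i}),\qquad
D(\xi)=\prod_{i=1}^\ell(\xi+2\cdot4^{-i}).
\]
For $\xi\in[0,1]$, the ratios $(\xi+2^{-i})/(\xi+2^{1-i})$, $1\le i\le2\ell$, are nondecreasing in $i$ and lie in $[\frac12,1]$. Their product over even $i$ is $P/D$. Their product over odd $i$ therefore lies between $P/(2D)$ and $P/D$. The full product is $(\xi+\eta)/(\xi+1)$. It follows that
\[
u(\xi):=(\xi+\eta)D(\xi)^2/P(\xi)^2\in[\tfrac12,2]\quad\text{on }[0,1].
\]

By Putinar's theorem, each monomial $\prod_{j\in I}u_j$ belongs to the module generated by $(u_j-\frac12)(2-u_j)$, $1\le j\le r$. Fix such certificates, and let the fixed integer $m$ exceed the degrees of all polynomials squared in them. Substitute $u_j=u(g_j)$ and multiply by $\prod_jP(g_j)^{4m}$. This clears the denominators. Each generator becomes a polynomial in $g_j$ that is nonnegative on $[0,1]$, so it is $\succeq0$ by (R2). After multiplication by a further square we obtain, for all $I$,
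\[
\Delta\prod_{j\in I}(g_j+\eta)\succeq0,\qquad
\Delta:=\prod_{j=1}^r\bigl(P(g_j)D(g_j)\bigr)^{4m}.
\]
Replacing every $g_j$ by $g_j+\eta$ changes $S_i$ by $O(\eta)$ on $U$. By (R1), there is thus a constant $M\ge\sup_U|S_1|$, independent of $\ell$ and $\tau$, such that $\Delta(S_i+M\eta)\succeq0$ for $i=0,1$.

\emph{Removal of $\eta$ and $\Delta$.}
Combine these two relations as in \eqref{eq:key}. Since $M-S_1$ and $(1+\varphi)\omega$ lie in $\Sigma$, we get
\[
\Delta\,(2M-A_k^2+2M\eta\,\omega)\succeq0 .
\]
Choose $\ell$ so that $4M\eta\le k^{-4\mu}$. Then
\[
2M\eta\,\Ch(1-2\xi)^2\le\tfrac12a_k(\xi)^2+8\quad\text{on }[-1,1].
\]
For $\xi\le-k^{-2}$ this holds because $\xi^{2\mu}\ge4M\eta$, and otherwise because $|\Ch(1-2\xi)|\le\cosh2<4$. By (R2), $\Delta(M'-A_k^2)\succeq0$ with $M'=4M+16$.

The polynomial $PD$ is increasing on $[0,1]$. Telescoping and (R2) give $\Delta-\Delta_-\succeq0$, where $\Delta_-=(P(0)D(0))^{4mr}\ge2^{-O(\ell^2)}$. By (R1), $\Delta_+-\Delta\in\Sigma$ for a constant $\Delta_+=2^{O(\ell)}$. Hence
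\begin{multline*}
M'\Delta_+-\Delta_-A_k^2=\Delta(M'-A_k^2)+M'(\Delta_+-\Delta)\\
+(\Delta-\Delta_-)A_k^2\succeq0,
\end{multline*}
and we take $\Lambda_k=M'\Delta_+/\Delta_-$.
\end{proof}

\begin{theorem}\label{thm:rate}
For every system \eqref{eq:ode}, the error $p_k-p^*$ is
\begin{itemize}
\item[(a)] $O(k^{-2}\log^4k)$;
\item[(b)] $O(k^{-2}\log^2k)$ if $\Q^0$ is closed under multiplication, which can be arranged by appending the products of its generators;
\item[(c)] $O(k^{-2})$ if $n=1$, $\X=[x_-,x_+]$, and $z-x_-w$ and $x_+w-z$ are among the generators of $\Q^0$.
\end{itemize}
\end{theorem}

\begin{proof}
We may assume that no escape occurs. Since $p_k$ is nonincreasing, it suffices to satisfy the hypotheses of Proposition~\ref{prop:global} with $\gamma_k-p^*$ of the stated order.

\emph{Parts (a) and (b).}
We first dominate $A_k(t,y)^2$ by a function of $y$ alone. Let $\tau_1,\dots,\tau_J$ be the Chebyshev nodes of $[0,T]$ and $l_1,\dots,l_J$ the Lagrange basis. Put $B_i(y)=A_k(\tau_i,y)$ and
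\[
\Pi=\sum_il_i(t)B_i(y),\qquad W=\sum_iB_i(y)^2 .
\]
As a function of $t$, $A_k$ is holomorphic and bounded by $2^{O(k)}$ in a fixed ellipse with foci $0$ and $T$, uniformly in $y$. Chebyshev interpolation converges geometrically on every smaller such ellipse. So for some $J=O(k)$, the remainder $R=A_k-\Pi$ satisfies $|R|\le1$ on a complex neighborhood of $[0,T]\times\X$.

Fej\'er's inequality $\sum_il_i^2\le2$ on $[0,T]$ and the Markov--Luk\'acs theorem give $2-\sum_il_i^2\succeq0$. By Lagrange's identity,
\[
2W-\Pi^2=\Bigl(2-\sum_il_i^2\Bigr)W+\sum_{i<j}(l_iB_j-l_jB_i)^2\succeq0 .
\]
Consequently,
\begin{multline}\label{eq:dominate}
4W+2-A_k^2=2(2W-\Pi^2)\\+2(1-R^2)+(\Pi-R)^2\succeq0 .
\end{multline}

Define $\varepsilon\in[k^{-2},1]$ by $\sqrt\varepsilon=(2\mu+2)\log(k\Lambda_k)/k$, and let $\alpha=a_k(-\varepsilon)^{-2}$. From $\Ch(1+2\varepsilon)\ge\frac12(1+2\sqrt\varepsilon)^k\ge\frac12e^{k\sqrt\varepsilon}$ we get
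\[
\alpha\le4k^{4\mu}(k\Lambda_k)^{-4\mu-4}.
\]
Thus $\alpha(4J\Lambda_k+2)\le\varepsilon$ for large $k$. Since $\alpha a_k^2\ge1$ on $[-1,-\varepsilon]$, the polynomial $\xi+\varepsilon+\alpha a_k(\xi)^2$ is nonnegative on $[-1,1]$. Now set
\[
G_k=p^*+2\varepsilon+2\alpha(4W+2).
\]
The left side of \eqref{eq:Ga} equals
\[
2(\varphi+\varepsilon+\alpha A_k^2)+2\alpha(4W+2-A_k^2),
\]
which is $\succeq0$ by (R2) and \eqref{eq:dominate}. Lemma~\ref{lem:static} gives $J\Lambda_k-W(z/w)\succeq0$, so \eqref{eq:Gb} holds with $\gamma_k=p^*+4\varepsilon$. The two bounds on $\Lambda_k$ yield (a) and (b).

\emph{Part (c).}
Let $M=\bar p^*$ and $\xi_\pm=\pm(x_\pm-y)/\lambda$, where $\lambda$ is so large that $|\xi_\pm|\le1$ on a complex neighborhood of $\X$. Because $\partial_yx(t;y)>0$,
\[
M\mp x(t;y)=\bigl(M\mp x(t;x_\pm)\bigr)+c_\pm(t,y)\,\xi_\pm
\]
with positive analytic functions $c_\pm$. The bracket is analytic in $t$ and nonnegative on $[0,T]$. Factoring out its zeros writes it as a polynomial that is nonnegative on $[0,T]$, possibly zero, times a positive analytic function. So the bracket is $\succeq0$. Next,
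\[
p^*-h(\kappa(x))=\frac{M^q-x^q}{(1+M^q)(1+x^q)},
\]
and the numerator lies in the quadratic module generated by $M\pm x$, also when $M=0$. Hence
\[
2\varphi=S+\sigma_+\xi_++\sigma_-\xi_-,
\]
where $S\succeq0$ and $\sigma_\pm\in\Sigma$ do not depend on $k$. Let $\Lambda$ bound $|\sigma_\pm|$ on $U$.

Put $P(\xi)=k^{-2}\Ch(1-2\xi)^2$. For $\xi\le0$, convexity gives $\Ch(1-2\xi)\ge1+2k^2|\xi|$. Thus $\xi+P(\xi)\ge0$ on $[-1,1]$, while $P\le k^{-2}$ on $[0,1]$. Take $G_k=p^*+\Lambda P(\xi_+)+\Lambda P(\xi_-)$. The left side of \eqref{eq:Ga} is
\[
S+\sum_\pm\bigl[\sigma_\pm(\xi_\pm+P(\xi_\pm))+(\Lambda-\sigma_\pm)P(\xi_\pm)\bigr]\succeq0 .
\]
For $y=z/w$, each $\xi_\pm$ is a generator of $\Q^0$ divided by $\lambda w$. By (R1) and (R2), \eqref{eq:Gb} holds with $\gamma_k=p^*+2\Lambda k^{-2}$.
\end{proof}

\section{Examples attaining the rates}
\label{sec:examples}

The scalar example below is the system used in \cite{Seh}, with an initial interval that ends at an unstable equilibrium. The other two come from the following static bounds \cite[Thms.~2.4 and~2.8]{BGH}, in which $\Q(\mathbf g)$ is the module generated by the list $\mathbf g$, $|\cdot|$ is the Euclidean norm, $c>0$ is a constant and $k$ is large.
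\begin{itemize}
\item For $\mathbf g=(\xi_1,\ \xi_2,\ \xi_1\xi_2\xi_3+\xi_3^5,\ 1-|\xi|^2)$ on $\R^3$, the relation $\xi_3+\varepsilon\in\Q(\mathbf g)_k$ forces $\varepsilon\ge ck^{-2}\log^4k$.
\item If $\mathbf g$ consists of $\xi_2|\xi|^2$, $1-|\xi|^2$ and their product on $\R^2$, the relation $\xi_2+\varepsilon\in\Q(\mathbf g)_k$ forces $\varepsilon\ge ck^{-2}\log^2k$.
\end{itemize}

\begin{theorem}\label{thm:lower}
Let $q=2$. The orders in Theorem~\ref{thm:rate}(a) and (b) are attained by problems with $n=3$ and $n=2$, respectively. The order in (c) is attained by
\begin{equation}\label{eq:example}
\dot x=x^3-x,\qquad\X=[0,1],\qquad T=1 .
\end{equation}
\end{theorem}

\begin{proof}
\emph{The scalar example.}
The interval $[0,1]$ is invariant, so $p^*=\frac12$. We may impose a mass bound $C\in(0,\infty)$, since this cannot increase $p_k$. Restrict the relaxation to true measures. By weak-$*$ compactness and the minimax theorem, $p_k$ is at least
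\[
\inf_{\deg v\le k}\Bigl[\max_\K(h-v)+\max_{\Y}v(0,\cdot)+C\max_\K(\Lie v)_+\Bigr].
\]
Suppose that $p_k<\frac12+\varepsilon$ with $0<\varepsilon\le k^{-2}$. Choose $v$ for which the bracket is below $\frac12+\varepsilon$, and add a constant so that $\max_\K(h-v)=0$. Since $\max_{\Y}h=\frac12$, we get $v(0,\cdot)\le\frac12+\varepsilon$ on $\Y$ and $\Lie v\le\varepsilon/C$ on $\K$.

Write $(z,w)=(\sin(\frac\pi4+\theta),\cos(\frac\pi4+\theta))$, so that $h=\frac12+\frac12\sin2\theta$. The trigonometric polynomial $G(\theta)=v(0,z,w)-\frac12$ has degree at most $k$ and satisfies
\[
G(0)\ge0,\qquad\theta\le G(\theta)\le\varepsilon\quad\text{on }[-\tfrac\pi4,0].
\]
The time-one map of \eqref{eq:example} has derivative $e^2>7$ at the equilibrium $\theta=0$. Integrating $\Lie v\le\varepsilon/C$ along nearby trajectories and using $v\ge h$ at $t=1$ gives
\[
G(\theta)\ge7\theta-C_1\varepsilon\quad\text{for }0\le\theta\le\theta_0,
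\]
with $C_1,\theta_0>0$ independent of $k$.

The function $R(\theta)=(G(\theta)-G(0))/(2\sin\frac\theta2)$ is a trigonometric polynomial of degree at most $2k$ in $\theta/2$. For large $k$, the bounds above give $|R|\le3$ on $I=[-\frac\pi4,-\varepsilon]$ and $R((C_1+1)\varepsilon)\ge6$. Videnskii's inequality \cite[Sec.~5.1]{BE} bounds the derivative of any such polynomial on $I$ by $C_2k^2$ times its maximum modulus on $I$. Hence $|R^{(j)}(-\varepsilon)|\le3(C_2k^2)^j$ for all $j$, and Taylor expansion at $-\varepsilon$ yields
\[
6\le3\exp\bigl(C_2(C_1+2)k^2\varepsilon\bigr).
\]
So $k^2\varepsilon$ is bounded below by a positive constant, as required.

\emph{The logarithmic examples.}
Take $f=0$ and one of the two lists $\mathbf g$, with $n=3$ or $n=2$. Put $z_i=\xi_i/4$ for $i<n$ and $w=\frac12+\xi_n/4$. Let $\Q^0$ be generated by $\pm s$ and $\mathbf g$, and let $\X=\kappa^{-1}(\Y)$. For $n=2$ this module is closed under multiplication. On $\Y$ we have $\xi_n\ge0$ and $z_n^2\ge3/8$. Moreover, $p^*=3/4$, and $p^*-h=\xi_n(4+\xi_n)/16$ modulo $s$.

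At $t=0$ the generators of $\Q$ lie in $\Q^0$. So for some even $j=k+O(1)$, every normalized $L_0$ that is nonnegative on $\Q^0_j$ gives a feasible point, with $L_\nu=0$ and $L_T(\phi)=L_0(\phi(0,\cdot))$. Since $s$ is a ball constraint, $1$ is an interior point of $\Q^0_j$. Separation of convex sets then shows that $p_k+2^{-k}-h\in\Q^0_j$.

Modulo $s$, each polynomial squared in this certificate has the form $a'(\xi)+a''(\xi)z_n$. Fix a closed ball of values of $\xi$ on which all members of $\mathbf g$ are positive. Both signs of $z_n$ give points of $\Y$, where each term of the certificate is at most $2$. In the terms not involving $\pm s$, the polynomials $a'$ and $a''$ are therefore $O(1)$ on this ball, so their coefficients are $2^{O(k)}$.

Substitute for $z_n$ the positive root of $s=0$, which is analytic in $\xi$. With $\varepsilon_k=p_k-p^*+2^{-k}$ we obtain $\xi_n(4+\xi_n)/16+\varepsilon_k\succeq0$ near $\{\mathbf g\ge0\}$. Multiplying by $16/(4+\xi_n)$ and using (R1) gives $\xi_n+8\varepsilon_k\succeq0$. By Lemma~\ref{lem:analytic}(ii), $\xi_n+8\varepsilon_k+2^{-k}\in\Q(\mathbf g)_{O(k)}$, and the static bounds finish the proof.
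\end{proof}

\section{Conclusion}

On a finite horizon, the compactified moment-SOS hierarchy converges for all polynomial systems, with no integrability condition, and its worst-case error has order $k^{-2}\log^4k$. The barrier and the reachable tube enter only the proofs. They affect the constants in the rates, but the relaxations are set up without knowing them. Example \eqref{eq:example} shows that the dynamics alone can limit the rate to $k^{-2}$, even when the initial set is an interval.

The finite horizon is used in Lemma~\ref{lem:barrier}, both for the compactness of the tube and for the term $-t/(4T)$. Our results therefore do not cover the infinite horizon problem of \cite{SK}.

\end{document}
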